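# Contemplation vs. intuition without smoothing. A unique long run at every discount factor in (0,1).

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cho and Rubinchik model an agent who assigns problems to a cognitive or an impulsive unit by comparing two discounted records of past payoffs. The payoffs take finitely many values and the choice rule is discontinuous, and the long-run law of the records has been described only through a smoothed approximation.

We treat the exact system, assuming that success pays more than failure. For every discount factor in $(0,1)$, level of inhibition, cost of thinking and way of breaking ties, the memory converges to a unique stationary law, exponentially fast in Wasserstein distance. Under this law the difference of the records has a Hölder continuous distribution function. Agents who differ only in initial memory and tie-breaking, and who face the same draws, act identically after a time with exponential tails.

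For arbitrary bounded i.i.d. payoffs, we give a finite-horizon condition that is necessary and sufficient for this combination of synchronization and regularity.

J.E.L. *Classification numbers.* C62, D01, D83.

Keywords: reinforcement learning, threshold autoregression, discrete noise, synchronization, comparative statics.

## 1. Conceptual motivation and related research

We want to know whether an agent who learns by reinforcement ever outgrows her initial memory. Why should this be in doubt, when old payoffs are discounted? Because memory also selects the payoffs that come next. Two almost identical memories on opposite sides of a threshold call on different units, and one period later they may be far apart. A prediction based on a stationary distribution needs such separations to die out.

We show that they do die out in the model of Cho and Rubinchik (2017), henceforth CR. The argument has three steps. First, the dynamics become monotone when payoffs are indexed by the number of times a regime has been used, instead of by calendar time. Second, this monotonicity limits how much probability can accumulate near any point, including the threshold. Third, memories that have been brought close together then have a good chance of never being separated again.

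### 1.1. What is known about switching memories

1.1.1. *The original result.* Theorem 1 of CR describes the long-run memory as an autoregression plus an error that depends on a smoothing parameter. It assumes a high cost of thinking and gives no rate. Our theorem 1 needs neither smoothing nor that assumption, and it gives uniqueness, a rate and regularity. It also corrects the original: the innovations of the autoregression cannot in general be taken independent (section 6.3.1). We use none of CR's results in our proofs.

1.1.2. *Continuous choice probabilities.* The classical theory of learning models and iterated function systems assumes Lipschitz or Dini continuous probabilities, see Norman (1972) and Barnsley et al. (1988). The convergence theorem of Zhang et al. (2024) for nonsmooth stochastic approximation also requires Lipschitz updates. For discontinuous probabilities, Werner (2005) works with a partition whose cells are mapped into cells, and Jaroszewska (2013) proves existence of invariant measures for a piecewise constant class. Ghosh and Marecek (2022, sections 8.3–8.4) list discontinuous probabilities and testable conditions for uniqueness among the open directions.

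1.1.3. *Noise with a density.* The difference of the two records is a threshold autoregression. The standard ergodic theorems for such processes assume that the noise has a density, from Petruccelli and Woolford (1984) and Chen and Tsay (1991) to Truquet (2021, section 4.1) and Attali (2026, section 5). Their conclusion, convergence in total variation, is false here (remark 1). We know of no earlier theorem that gives uniqueness for CR's system at every discount factor.

1.1.4. *Folding can create atoms.* Gorodetski, Kleptsyn and Monakov (2022) prove Hölder regularity of stationary measures for random diffeomorphisms without a common invariant measure, under a moment condition. Goverse and Kleptsyn (2026) show that this can fail without injectivity, and ask what restores it. Our maps are in general neither injective nor continuous, and lemmas 2 and 3 supply the regularity for this class.

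1.1.5. *Borrowed tools.* Drawing payoffs from stacks is standard in bandit theory, see Lattimore and Szepesvári (2020). The ladder times in lemma 1 are familiar from switching random walks, see Kemperman (1974) and Vysotsky (2024). Without noise, monotonicity of switching frequencies belongs to the theory of rotation numbers and mechanical words, see Laurent and Nogueira (2018) and Dance and Silander (2017). Lemma 2 uses the splitting idea of Dubins and Freedman (1966). The stationary process is built by backward iteration, as in Diaconis and Freedman (1999).

## 2. The model

### 2.1. The three units

We recall CR's environment, which we call the *three-unit model*. A problem is simple with probability $w$ and difficult otherwise. A difficult problem is detected with probability $z$. The success probabilities and payoffs are as follows.

| Problem | Cognitive unit succeeds | Impulsive unit succeeds | Success pays | Failure pays |
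|---|---|---|---|---|
| simple | $a$ | $p$ | $r_m$ | $-l_m$ |
| difficult | $g$ | $b$ | $r_f$ | $-l_f$ |

As in CR, $w,z,g,p,b\in(0,1)$ and $a\in(0,1]$. Success pays more than failure: $r_m+l_m>0$ and $r_f+l_f>0$. The cognitive unit incurs a cost $\kappa$ whenever it acts.

The control unit chooses a regime. In the *cognitive regime* the cognitive unit always acts. In the *impulsive regime* it acts on detected difficult problems, and the impulsive unit acts on all others. The payoff vector carries the net payoff in the coordinate of the acting unit, cognitive first, and zero in the other coordinate.

Let $U_t$ and $V_t$ be the payoff vectors that the cognitive and impulsive regimes would produce in period $t$. They are generated from the same draws of problem, detection and success. Hence $U_t=V_t$ whenever a difficult problem is detected.

### 2.2. Memory dynamics

Unless the three-unit model is named, $(U_t,V_t)_{t\in\mathbb Z}$ is any i.i.d. sequence of pairs of vectors in
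$$B=\{x\in\mathbb R^2:|x|\le R\},$$
where $|\cdot|$ is the $\ell^1$ norm and $R>0$. We call these pairs the *draws*.

Fix a discount factor $\beta\in(0,1)$ and an inhibition parameter $h\in\mathbb R$. The memory is $X_t=(C_t,I_t)$, and its *index* is $y_t=C_t-I_t+h$. A *trajectory* is a sequence in $B$ satisfying
$$X_{t+1}=\beta X_t+(1-\beta)Z_t,\qquad 
Z_t=\begin{cases}U_t&\text{if }y_t>0,\\ V_t&\text{if }y_t<0,\\ \text{any point of the segment }[U_t,V_t]&\text{if }y_t=0.\end{cases}\tag{1}$$
The choice at a tie is unrestricted. The *standard* trajectory always takes $U_t$ at a tie.

**Notation.** Put $\ell(C,I)=C-I$. The index lies in $K=[h-R,h+R]$, an interval of length $D=2R$. Let
$$u_t=(1-\beta)(\ell U_t+h),\qquad v_t=(1-\beta)(\ell V_t+h).$$
The standard index moves from $y$ to $\beta y+u_t$ if $y\ge0$, and to $\beta y+v_t$ otherwise. Its transition kernel on $K$ is denoted by $P$.

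## 3. Benchmark: experiences that reset the memory

Some runs of experience have nearly the same effect on every agent. We need two such runs with different outcomes.

**Assumption 1.** [Two resets] There are an integer $L\ge1$, a number $\rho>0$, closed intervals $J_0,J_1\subset K$ with $\max J_0<\min J_1$, and events $E_0,E_1$ determined by the draws of periods $0,\dots,L-1$, such that $\mathbb P(E_i)\ge\rho$ and, on $E_i$:

(a) every trajectory started at time $0$ has $y_L\in J_i$;

(b) all trajectories with $y_0\in J_0\cup J_1$ receive the same payoffs $Z_0,\dots,Z_{L-1}$.

Replacing each $E_i$ by $n$ consecutive repetitions of itself preserves (a) and (b), with $nL$ and $\rho^n$ in place of $L$ and $\rho$. We therefore always choose $L$ and $\rho$ so that
$$\operatorname{dist}(J_0,J_1)>4D\beta^L.\tag{2}$$
A window of $L$ consecutive periods is a *reset* if its draws belong to $E_0\cup E_1$.

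**Proposition 1.** *The three-unit model satisfies assumption 1 and (2) for every $\beta\in(0,1)$, every $h$ and $\kappa$, and every $R$ that bounds the payoffs. The constants $L$ and $\rho$ can be chosen independently of $h$.*

*Proof.* Choose $L$ with $(1-\beta^L)(r_f+l_f)>5D\beta^L$. Let $E_0$ be the event that all $L$ problems are difficult, detected and failed. Let $E_1$ be the event that all are difficult, detected and solved. Both have probability at least
$$\rho=\big(z(1-w)\min\{g,1-g\}\big)^L.$$
On either event $U_t=V_t$ throughout, which gives (b). Put $c_0=-l_f-\kappa$ and $c_1=r_f-\kappa$. On $E_i$ we have
$$y_L\in J_i=\beta^LK+(1-\beta^L)(c_i+h)\subset K.$$
The distance between these intervals is $(1-\beta^L)(r_f+l_f)-D\beta^L>4D\beta^L$. □

Since $R$ can be enlarged, any initial memory is allowed in the three-unit model. The assumption also covers regimes that have no payoff in common.

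**Example 1.** Let $U_t$ and $V_t$ be independent, let $\mathbb P(v_t>0)>0$, and let the support of $u_t$ contain two numbers $0<c_0<c_1$. For small $\varepsilon>0$, let $E_i$ be the event that $v_t\ge\varepsilon$ and $|u_t-c_i|\le\varepsilon$ for all $0\le t<L$. On $E_i$ every index becomes positive within a number of periods independent of $L$, and then stays positive. For large $L$, assumption 1 therefore holds with
$$J_i=K\cap(1-\beta)^{-1}[c_i-2\varepsilon,c_i+2\varepsilon]\subset(0,\infty).$$

**Example 2.** Randomness alone does not suffice. If $u_t>0>v_t$ always, both regimes are absorbing. If $\beta=\frac12$, $u_t\in\{\frac12,-\frac32\}$ and $v_t\in\{\frac32,-\frac12\}$, then the set $\{-1,1\}$ is invariant and carries an atomic stationary law for the index. In this case switching cancels the spreading produced by the noise.

## 4. General case: order and concentration

### 4.1. Two stacks of payoffs

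Take two arbitrary sequences of real numbers, the *$u$-cards* and the *$v$-cards*. At position $y$, play the next unused $u$-card if $y\ge0$, and the next unused $v$-card if $y<0$. Then move to $\beta y$ plus the card. Starting from $x\in\mathbb R$, let $Y_n(x)$ be the position after $n$ steps and $k_n(x)$ the number of $u$-cards played.

**Lemma 1.** *If $x<x'$, then $k_n(x)\le k_n(x')$. If moreover $k_n(x)=k_n(x')$, then*
$$Y_n(x')-Y_n(x)\ge\beta^n(x'-x).$$

*Proof.* The claim is that
$$\Phi_n(x)=\big(k_n(x),\,Y_n(x)-\beta^nx\big)$$
is nondecreasing in the lexicographic order. We use strong induction on $n$, for all pairs of stacks at once. The case $n=0$ is trivial.

The starting points that produce a given sequence of $n$ choices of stack form an interval, and $\Phi_n$ is constant on it. So $\Phi_n$ is a right-continuous step function with finitely many steps. Its left limit at $x$ is computed from the path that starts at $x$ and plays a $v$-card at ties. Call this the *lower* path, and call the original path from $x$ the *upper* path. It suffices to show that the upper path ends with a lexicographically larger or equal pair (count, position).

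The two paths agree until their first tie. Discarding the steps and cards used before it, we may assume that $x=0$ and that $n'$ steps remain, with $1\le n'\le n$.

Let $S_i$ be the position reached from $0$ by playing the first $i$ $u$-cards regardless of signs. Define $S'_j$ in the same way from the $v$-cards. Put
$$i^*=\inf\{i\ge1:S_i<0\},\qquad j^*=\inf\{j\ge1:S'_j>0\}.$$
Either may be infinite, in which case the corresponding phase below never ends.

The upper path first plays $i^*$ $u$-cards. It then plays $j^*$ $v$-cards, because $\beta^jS_{i^*}+S'_j<0$ for $0\le j<j^*$. The lower path first plays $j^*$ $v$-cards. It then plays $i^*$ $u$-cards, because $\beta^iS'_{j^*}+S_i>0$ for $0\le i<i^*$.

If $n'<i^*+j^*$, the upper count $\min\{n',i^*\}$ strictly exceeds the lower count $(n'-j^*)^+$, and we are done.

Otherwise, after $i^*+j^*$ steps the two paths have used exactly the same cards. At that time the upper position minus the lower one is
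$$(\beta^{j^*}S_{i^*}+S'_{j^*})-(\beta^{i^*}S'_{j^*}+S_{i^*})
=(1-\beta^{i^*})S'_{j^*}-(1-\beta^{j^*})S_{i^*}>0.$$
Apply the induction hypothesis to the remaining cards and the remaining $n'-i^*-j^*<n$ steps. The continuation of the lower path is a left limit at the smaller of the two positions. Hence it ends with a smaller count, or with the same count and a smaller position. □

*Interpretation.* Suppose two agents part at the threshold and later find that they have had the same experiences in a different order. The one who thought first had the experiences unfavorable to thinking earlier, so she has discounted them more.

### 4.2. The index spreads out

Assumption 1 is in force in lemmas 2–4. For a finite measure $\mu$ on $K$ and an integer $t\ge0$, define
$$\|\mu\|_t=\sup\{\mu(J):J\text{ is a closed interval of length }4D\beta^t\}.$$
This is nonincreasing in $t$, and $\|\mu\|_0=\mu(K)$. A single period can fold two intervals onto one, so the obvious bound on $\|\mu P^n\|_{t+n}/\|\mu\|_t$ is $2^n$. In fact the ratio is bounded.

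**Lemma 2.** *Let $\Gamma=1+L/\rho$. Then $\|\mu P^n\|_{t+n}\le\Gamma\|\mu\|_t$ for all $\mu$, $t$ and $n$.*

*Proof.* Draw all cards independently, the $u$-cards from the law of $u_0$ and the $v$-cards from the law of $v_0$. For fixed $x\in K$, each step reveals a fresh card from the appropriate stack. Hence $(Y_n(x))_{n\ge0}$ is a Markov chain with kernel $P$.

By lemma 1, $O_n(x)=\mathsf Ek_n(x)$ is nondecreasing in $x$. Put $\omega_n=O_n(h+R)-O_n(h-R)$, and choose a point $c$ between $J_0$ and $J_1$. By assumption 1(a), from any start the chain is below $c$ at time $L$ with probability at least $\rho$, and above $c$ with probability at least $\rho$. The Markov property gives
$$O_{n+L}(h+R)\le L+\rho\,O_n(c)+(1-\rho)O_n(h+R),$$
$$O_{n+L}(h-R)\ge\rho\,O_n(c)+(1-\rho)O_n(h-R).$$
Thus $\omega_{n+L}\le L+(1-\rho)\omega_n$. Since $\omega_n\le L$ for $n<L$, we have $\omega_n\le L/\rho$ for all $n$.

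Now let $J$ have length $4D\beta^{t+n}$. Split the set $\{x\in K:Y_n(x)\in J\}$ according to the value of $k_n(x)$. By lemma 1 there are at most $1+k_n(h+R)-k_n(h-R)$ parts, and each has diameter at most $4D\beta^t$. Therefore
$$\mu P^n(J)=\mathsf E\,\mu\{x:Y_n(x)\in J\}\le(1+\omega_n)\|\mu\|_t.\qquad\square$$

We now return to draws indexed by calendar time. Let $G$ be the $L$-period kernel of the standard index, conditional on the window being a reset. Every measure $\mu G$ is carried by $J_0\cup J_1$.

**Lemma 3.** *If $\mu$ is carried by $J_0\cup J_1$, then*
$$\|\mu G\|_{t+L}\le(1-\rho)\|\mu\|_t.\tag{3}$$
*Moreover, there are $A_0\ge1$ and $\theta_0\in(0,1)$, depending only on $L$ and $\rho$, such that every probability measure $\mu$ on $K$ satisfies*
$$\|\mu P^t\|_t\le A_0\theta_0^t\qquad\text{for all }t\ge0.\tag{4}$$

*Proof.* By (2), an interval $J$ of length $4D\beta^{t+L}$ misses one of the intervals $J_i$. The corresponding event $E_i$ has conditional probability at least $\rho$ and contributes nothing to $\mu G(J)$. For fixed draws in the other event, (b) shows that $y_L-\beta^Ly_0$ is constant for $y_0\in J_0\cup J_1$. The starting points that lead into $J$ then lie in an interval of length $4D\beta^t$. This proves (3).

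For general $\mu$ we have $\mu G\le\mu P^L/\rho$. Using lemma 2 for the first window and (3) for the others,
$$\|\mu G^{m+1}\|_{t+(m+1)L}\le(\Gamma/\rho)(1-\rho)^m\|\mu\|_t.\tag{5}$$
Choose $m$ with $(\Gamma^2/\rho)(1-\rho)^m\le1/(4e)$. Divide time into blocks of length $M=(m+1)L$. Call a block *good* if all its $m+1$ windows are resets. Blocks are good independently, with a common probability $\varepsilon\ge\rho^{m+1}$.

Consider the first $n\ge1$ blocks, let $j=\lceil n\varepsilon/2\rceil$, and let $J$ have length $4D\beta^{nM}$. By Chernoff's bound, fewer than $j$ blocks are good with probability at most $e^{-n\varepsilon/8}$.

Fix a set of $j$ blocks and condition on their being good, with no condition on the other blocks. If $y_0$ has law $\mu$, the conditional law of $y_{nM}$ has the form
$$\mu P^{n_0}G^{m+1}P^{n_1}\cdots G^{m+1}P^{n_j}.$$
By lemma 2 and (5), it gives $J$ probability at most $\Gamma(4e)^{-j}$. A union bound over the sets of $j$ blocks yields
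$$\mu P^{nM}(J)\le e^{-n\varepsilon/8}+\binom nj\varepsilon^j\,\Gamma(4e)^{-j}
\le e^{-n\varepsilon/8}+\Gamma2^{-j}\le2\Gamma e^{-n\varepsilon/8}.$$
Here we used $\binom nj\varepsilon^j\le(en\varepsilon/j)^j\le(2e)^j$. One more application of lemma 2 gives, for all $t$,
$$\|\mu P^t\|_t\le2\Gamma^2\exp\big(-\lfloor t/M\rfloor\rho^{m+1}/8\big),$$
which implies (4). □

## 5. Main convergence result

By dominated convergence we can fix an integer $N\ge1$ with
$$\sum_{j\ge0}\min\{\Gamma(1-\rho)^N,\;A_0\theta_0^j\}\le\tfrac12.\tag{6}$$
Put $T=(N+1)L$. Call a time $s$ a *lock* for a trajectory if the $N+1$ windows filling $[s-T,s)$ are resets and
$$|y_{s+j}|>2D\beta^{NL+j}\qquad\text{for all }j\ge0.\tag{7}$$

Suppose $s$ is a lock for $X$, and let $\hat X$ be any other trajectory defined from time $s-T$ on. After the first window both indices are in $J_0\cup J_1$. By (a) and (b), the two trajectories receive the same payoffs during the next $NL$ periods, so $|\hat y_s-y_s|\le D\beta^{NL}$. Induction on $j$, using (7), then gives
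$$|\hat y_{s+j}-y_{s+j}|\le D\beta^{NL+j}<\tfrac12|y_{s+j}|
\quad\text{and}\quad\hat Z_{s+j}=Z_{s+j}\qquad\text{for all }j\ge0.\tag{8}$$
Thus one lock synchronizes all trajectories, whatever they do at ties.

**Lemma 4.** *Consider a standard trajectory whose value at time $0$ is independent of the draws of periods $t\ge0$. Let $\tau$ be its first lock $s\ge T$. There are $A_1$ and $\theta_1\in(0,1)$, depending only on $L$ and $\rho$, such that $\mathbb P(\tau>t)\le A_1\theta_1^t$ for all real $t\ge0$.*

*Proof.* We run a sequence of trials, the first beginning at time $0$. A trial that begins at $t_0$ fails at $s=t_0+T$ if its $N+1$ windows are not all resets. Otherwise it fails at the first time $s+j$ at which (7) is violated. If it never fails, then $s$ is a lock. Each failure time is a stopping time, and the next trial begins there.

Condition on the history before a trial and on its windows being resets. Then $y_{s+j}$ has law $\mu G^NP^j$ for a probability measure $\mu$ on $J_0\cup J_1$. The probability that (7) is violated at $j$ is at most $\|\mu G^NP^j\|_{NL+j}$. By (3) and lemma 2, this is at most $\Gamma(1-\rho)^N$. By (4), applied to $\mu G^N$, it is also at most $A_0\theta_0^j$.

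So, by (6), each trial succeeds with conditional probability at least $\delta=\rho^{N+1}/2$. Its conditional probability of failing with duration $d=T+j$ is at most $A_0\theta_0^j$. (For $j=0$ this holds because $A_0\ge1$.) Hence, for $\lambda>1$ close enough to $1$,
$$\mathsf E\big[\lambda^d\,\mathbb 1_{\text{failure}}\mid\text{history}\big]
\le1-\delta+\sum_{j\ge0}A_0\theta_0^j(\lambda^{T+j}-1)\le1-\delta/2.$$
Almost surely some trial succeeds, and $\tau$ is at most $T$ plus the total duration of the preceding trials. Summing over their number,
$$\mathsf E\lambda^\tau\le\lambda^T\sum_{i\ge0}(1-\delta/2)^i=2\lambda^T/\delta.$$
Markov's inequality completes the proof. □

**Theorem 1.** *Let $\beta\in(0,1)$, let the draws be i.i.d. in $B\times B$, and let assumption 1 hold, as it always does in the three-unit model. Then there is a stationary ergodic trajectory $(X^\circ_t)_{t\in\mathbb Z}$ without ties, in which $X_t^\circ$ is a fixed measurable function of the draws before $t$. There are constants $A$, $\theta\in(0,1)$ and $\alpha>0$, depending only on $\beta,R,L,\rho$, with the following properties.*

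(i) *There is a random time $\tau$ with $\mathbb P(\tau>t)\le A\theta^t$ such that every trajectory started at time $0$ satisfies $y_ty_t^\circ>0$, and hence $Z_t=Z_t^\circ$, for all $t\ge\tau$.*

(ii) *Every such trajectory satisfies*
$$\Big|X_t-(1-\beta)\sum_{j\ge0}\beta^jZ^\circ_{t-1-j}\Big|=|X_t-X_t^\circ|\le2R\beta^{(t-\tau)^+},$$
*and $\mathsf E|X_t-X^\circ_t|\le A\theta^t$. For any tie-breaking rule, the law $\pi$ of $X_0^\circ$ is the unique stationary distribution of (1).*

(iii) *For every interval $J$ of length $|J|$, we have $\mathbb P(y_0^\circ\in J)\le A|J|^\alpha$.*

*Conversely, for any i.i.d. draws in $B\times B$, if such a trajectory $X^\circ$ exists and satisfies (i) and (iii) with some constants, then assumption 1 holds.*

*Proof.* Let $X^{(n)}$ be the standard trajectory started from the origin at time $-n$. By lemma 4 and the Borel–Cantelli lemma, almost surely $X^{(n)}$ has a lock in $[-n+T,-n/2]$ for all large $n$. For such $n$, all $n'\ge n$ and all $t\ge-n/2$, (8) gives
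$$|X_t^{(n')}-X_t^{(n)}|\le2R\beta^{t+n/2},\qquad|y_t^{(n')}-y_t^{(n)}|<\tfrac12|y_t^{(n)}|.$$
By the first inequality, $X_t^\circ=\lim_nX_t^{(n)}$ exists for every $t$. By the second, $y_t^\circ$ is nonzero and has the sign of $y_t^{(n)}$ for all large $n$. We may therefore pass to the limit in (1), and $X^\circ$ is a trajectory without ties.

The limit is the same measurable function of the past draws at every $t$, so $X^\circ$ is stationary and ergodic. Iterating (1) backwards gives $X_t^\circ=(1-\beta)\sum_{j\ge0}\beta^jZ^\circ_{t-1-j}$.

Since $X^\circ$ has no ties it is standard, and $X_0^\circ$ is independent of the draws of periods $t\ge0$. Lemma 4 and (8) now give (i).

After time $\tau$, the difference $X_t-X_t^\circ$ is multiplied by $\beta$ in each period. This gives the pathwise bound in (ii), and also
$$\mathsf E|X_t-X_t^\circ|\le2R\big(\beta^{t/2}+\mathbb P(\tau>t/2)\big).$$
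Any solution of (1) in $\mathbb R^2$ satisfies $|X_t|\le R+\beta^t|X_0|$. So every stationary distribution is carried by $B$, and by the convergence just proved it equals $\pi$.

The law $\nu$ of $y_0^\circ$ satisfies $\nu=\nu P^t$. By (4), $\nu(J)\le A_0\theta_0^t$ whenever $|J|\le4D\beta^t$. This gives (iii) with $\alpha=\log\theta_0/\log\beta$.

The converse is proved in the appendix. □

*Remark 1.* Part (ii) gives exponential convergence in the Wasserstein distance $W_1$. In the three-unit model its constants do not depend on $h$. The distance cannot be replaced by total variation there. A standard trajectory with a fixed start has a finitely supported law at each time, whereas $\pi$ has no atoms by (iii).

The same law describes a control unit that makes small errors. Let $\eta:\mathbb R\to[0,1]$ be nondecreasing. Let $X^\eta$ start in $B$ at time $0$ and use $U_t$ with probability $\eta(y_t^\eta)$, and $V_t$ otherwise. The proof of the following is in the appendix.

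**Corollary 1.** *In the three-unit model, put $\varepsilon(\eta)=\mathsf E|\eta(y_0^\circ/2)-\mathbb 1_{y_0^\circ>0}|$. There are $A$ and $\theta\in(0,1)$, independent of $\eta$, such that*
$$\mathsf E|X_t^\eta-X_t^\circ|\le A\big(\theta^n+n\,\varepsilon(\eta)\big)\qquad\text{for }1\le n\le t.$$
*In particular, suppose $\eta^\sigma(y)\to\mathbb 1_{y>0}$ for all $y\neq0$ as $\sigma\to0$. Then the law of $X_t^{\eta^\sigma}$ tends to $\pi$ as $t\to\infty$ and $\sigma\to0$, at any relative speed.*

## 6. Implications and discussion

### 6.1. Comparative statics with imperfect recall

In the three-unit model, theorem 1(i) and the ergodic theorem show that the fraction of time spent in the cognitive regime converges almost surely to $\varphi=\mathbb P(y_0^\circ>0)$. The limit depends neither on the initial memory nor on the tie-breaking rule. CR study the effect of inhibition at $\beta=0$ and as $\beta\to1$. Lemma 1 covers all the values in between.

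**Proposition 2.** *For any bounded i.i.d. draws and any $n$, the number of cognitive periods among the first $n$ periods of a standard trajectory weakly increases, in the sense of first-order stochastic dominance, when the initial index, the law of $u_t$ or the law of $v_t$ increases in that sense.*

*In the three-unit model, for every $\beta\in(0,1)$, the frequency $\varphi$ is nondecreasing in $h,a,g$ and nonincreasing in $\kappa,p,b$.*

*Proof.* Use the random stacks from the proof of lemma 2. Monotonicity in the initial index is lemma 1.

Next, raise a single card. The old and new paths agree until that card is played. They then have the same count and the same remaining cards, and the new position is higher. By lemma 1, $k_n$ does not decrease. Stochastically ordered laws can be coupled so that every card weakly increases, and only $2n$ cards matter. Raising them one at a time proves the first claim.

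In the three-unit model, $\ell Z_t$ is the net payoff when the cognitive unit acts, and minus the payoff when the impulsive unit acts. So raising $h$, $a$ or $g$, or lowering $\kappa$, $p$ or $b$, weakly raises both laws and does not lower $y_0$. Since $\varphi=\lim_n\mathsf Ek_n/n$, the second claim follows. □

*Interpretation.* A more inhibited agent thinks earlier, may fail, and may then act on impulse while a less inhibited agent is thinking. Such reversals never lower her expected total amount of thinking, at any horizon.

### 6.2. Almost perfect recall

Write $\bar U=\mathsf EU_0$ and $\bar V=\mathsf EV_0$, and put $m_+=\ell\bar U+h$ and $m_-=\ell\bar V+h$. CR's interior case (K) is $m_+<0<m_-$. In that case set
$$q^*=\frac{-m_+}{m_--m_+},\qquad x^*=(1-q^*)\bar U+q^*\bar V,\qquad\Sigma=(1-q^*)\operatorname{Cov}U_0+q^*\operatorname{Cov}V_0.$$
Let $\Pi$ be the projection onto the line $\{C=I\}$ along $\bar V-\bar U$.

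**Proposition 3.** *In the three-unit model with $m_+<0<m_-$, as $\beta\to1$,*
$$\mathsf E|y_0^\circ|=O(1-\beta),\qquad\varphi=1-q^*+O(1-\beta),\qquad
\frac{X_0^\circ-x^*}{\sqrt{1-\beta}}\Rightarrow N\big(0,\tfrac12\Pi\Sigma\Pi^\top\big).$$

The proof is in the appendix. The proposition confirms the center $x^*$ found by CR, and it shows that the Gaussian fluctuations are parallel to the threshold. A similar separation of scales is known for diffusions, see Simpson and Kuske (2014).

### 6.3. Discussion

6.3.1. *The innovations are not independent.* CR's proof rests on their lemma 4, which states that the index converges almost surely. It does not, with or without smoothing. Both resets of proposition 1 occur infinitely often, so the index visits both $J_0$ and $J_1$ infinitely often.

This affects the conclusion. Consider an autoregression $(1-\beta)\sum_{j\ge0}\beta^j\tilde Z_j$ whose innovations are i.i.d., with any mixture of the laws of $U_0$ and $V_0$. Let $y'$ be its index and $W=y'-\mathsf Ey'$. Uniformly in the mixing weight, $\mathsf EW^2\ge c_1(1-\beta)$ and $\mathsf EW^4\le c_2(1-\beta)^2$ for positive constants $c_1,c_2$. Hölder's inequality gives
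$$\mathsf E|y'|\ge\tfrac12\mathsf E|W|\ge\frac{(\mathsf EW^2)^{3/2}}{2(\mathsf EW^4)^{1/2}}\ge c_3\sqrt{1-\beta},\qquad c_3>0.$$
Compare this with proposition 3. In case (K) with $\beta$ near $1$, the law $\pi$ is neither the law of such an autoregression nor a limit of such laws. The representation that does hold is the one in theorem 1(ii).

6.3.2. *Cheap thinking.* If $m_-<0<m_+$, the mean dynamics have two stable points, and CR expect only local results. Theorem 1 shows that for each fixed $\beta\in(0,1)$ there is still a single long-run law, which attracts every initial memory.

## 7. Conclusions

The exact three-unit model has a unique long run at every discount factor in $(0,1)$. Initial memory and tie-breaking stop affecting behavior after a time with exponential tails, and stronger inhibition never reduces the long-run frequency of thinking. For general bounded i.i.d. payoffs, the two-reset condition characterizes synchronization with a stationary trajectory whose index has a Hölder regular law.

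Our constants deteriorate rapidly as $\beta\to1$, and we do not claim that they are sharp. The true speed of convergence in that limit remains open.

## Appendix A. Proofs

*Proof of the converse in theorem 1.* By (iii) and stationarity,
$$\sum_{t\ge0}\mathbb P(|y_t^\circ|\le\varepsilon\beta^t)<1$$
for small $\varepsilon>0$. Hence there is a closed interval $J\subset K$ of length at most $\varepsilon$ for which
$$F=\{y_0^\circ\in J,\ |y_t^\circ|>\varepsilon\beta^t\text{ for all }t\ge0\}$$
has positive probability. On $F$, induction on $t$ shows that every trajectory with $y_0\in J$ satisfies $|y_t-y^\circ_t|\le\varepsilon\beta^t$ and $Z_t=Z_t^\circ$ for all $t\ge0$.

The law $\nu$ of $y_0^\circ$ has no atoms, and $\nu(J)>0$. So $J$ contains disjoint closed intervals $J_0<J_1$ whose interiors contain closed intervals $J_0',J_1'$ of positive $\nu$-measure. The shift of an i.i.d. sequence is mixing, so
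$$\mathbb P(F\cap\{y_L^\circ\in J_i'\})\to\mathbb P(F)\,\nu(J_i')>0\qquad\text{as }L\to\infty.$$
For large $L$, both events $F_i=F\cap\{y_L^\circ\in J_i',\ \tau\le L/2\}$ therefore have positive probability. On $F_i$, property (i) gives $|y_L-y_L^\circ|\le D\beta^{L/2}$ for every trajectory, and so $y_L\in J_i$ if $L$ is large. Thus (a) and (b) hold almost surely on $F_i$.

Properties (a) and (b) involve only the draws of periods $0,\dots,L-1$. Let $E_i$ consist of those values of these draws for which the corresponding section of $F_i$ has positive probability. By Fubini's theorem $E_i$ is an event of positive probability, and (a) and (b) hold on it. □

*Proof of corollary 1.* Take i.i.d. uniform variables $\gamma_r$ on $[0,1]$, independent of the draws, and let $X^\eta$ use $U_r$ exactly when $\gamma_r\le\eta(y_r^\eta)$. Use the resets of proposition 1. By lemma 4 and a union bound, the following both hold outside an event of probability at most $A_1\theta_1^{n/2}+n\,\varepsilon(\eta)$:

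- $X^\circ$ has a lock $s\in[t-n+T,\,t-n/2]$;
- for every $r\in[t-n,t)$, we have $\gamma_r\le\eta(y_r^\circ/2)$ if and only if $y_r^\circ>0$.

During these resets $U_r=V_r$, so errors of the control unit have no effect and $|y_s^\eta-y_s^\circ|\le D\beta^{NL}$.

Suppose the inequality in (8) holds for $y^\eta$ and $y^\circ$ at a time $r\in[s,t)$. If $y_r^\circ>0$, then $y_r^\eta>y_r^\circ/2$, so $\gamma_r\le\eta(y_r^\eta)$. If $y_r^\circ<0$, then $y_r^\eta<y_r^\circ/2$, so $\gamma_r>\eta(y_r^\eta)$. In both cases the two payoffs agree, and the inequality holds at $r+1$.

It follows that $|X_t^\eta-X_t^\circ|\le2R\beta^{n/2}$ outside the exceptional event. The distance never exceeds $2R$, which proves the bound. Finally, $y_0^\circ\ne0$ almost surely, so $\varepsilon(\eta^\sigma)\to0$ by dominated convergence. Let $t\to\infty$ and $\sigma\to0$ with $n$ fixed, and then let $n\to\infty$. □

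*Proof of proposition 3.* We work with $X^\circ$ and drop the superscript. Put $\xi_t=\ell Z_t+h$, so that $y_{t+1}=\beta y_t+(1-\beta)\xi_t$. Squaring and using stationarity,
$$(1+\beta)\mathsf Ey_0^2-2\beta\,\mathsf E[y_0\xi_0]=(1-\beta)\mathsf E\xi_0^2.$$
Since $-\mathsf E[y_0\xi_0]\ge\min\{-m_+,m_-\}\,\mathsf E|y_0|$ and $\xi_0$ is bounded, $\mathsf E|y_0|=O(1-\beta)$. Stationarity also gives
$$\mathsf Ey_0=\mathsf E\xi_0=\varphi m_++(1-\varphi)m_-,$$
which yields the estimate for $\varphi$.

Let $\chi_t=\mathbb 1_{y_t<0}$ and write $Z_t=\bar U+\chi_t(\bar V-\bar U)+\zeta_t$. The $\zeta_t$ are bounded martingale differences. Put
$$e_t=(1-\beta)\sum_{j\ge0}\beta^j(\chi_{t-1-j}-q^*),\qquad H=(1-\beta)\sum_{j\ge0}\beta^j\zeta_{-1-j}.$$
Then $X_0-x^*=e_0(\bar V-\bar U)+H$. Since $\ell x^*+h=0$, applying $\ell$ gives $y_0=e_0(m_--m_+)+\ell H$. As $\mathsf E|H|^2=O(1-\beta)$, we obtain $\mathsf E|e_0|\to0$. Eliminating $e_0$,
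$$X_0-x^*=\Pi H+y_0\,\frac{\bar V-\bar U}{m_--m_+}.$$
The last term is $O(1-\beta)$ in $L^1$. It remains to show that $H/\sqrt{1-\beta}\Rightarrow N(0,\Sigma/2)$.

We use the martingale central limit theorem in the following form (Hall and Heyde, 1980, corollary 3.1 and the remarks after it, with the Cramér–Wold device). Suppose the increments of a martingale array are bounded by constants tending to zero, and their conditional covariances sum to a constant matrix in the limit, in probability. Then the row sums converge to the centered normal law with that covariance.

The increments of $H/\sqrt{1-\beta}$ are $O(\sqrt{1-\beta})$, and the terms with $j>(1-\beta)^{-2}$ are negligible. The conditional covariances sum to
$$\frac{\Sigma}{1+\beta}+(\operatorname{Cov}V_0-\operatorname{Cov}U_0)\,(1-\beta)\sum_{j\ge0}\beta^{2j}(\chi_{-1-j}-q^*).$$
Because $(1-\beta)(\chi_t-q^*)=e_{t+1}-\beta e_t$, the scalar factor in the second term equals
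$$e_0-(1-\beta)\sum_{j\ge1}\beta^{2j-1}e_{-j}.$$
Its $L^1$ norm is at most $2\,\mathsf E|e_0|$, which tends to zero. So the sum of conditional covariances tends to $\Sigma/2$ in probability. □
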